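\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\title{Stability of Algebraic Neural Networks Beyond First Order:\\ A Sharp Law for Self-Adjoint Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability bounds for algebraic neural networks (AlgNNs) are of first order in the deformation $S\mapsto\epsilon I+(I+T_1)S$ of the shift operator. We determine the effect of all orders together. Let $S$ be any self-adjoint contraction, and let $T_1$ be any compact normal operator of norm at most $\sin\theta_0<1$. Consider polynomial filters that are bounded, $L_0$-Lipschitz and integral Lipschitz around a truncated double sector of half-angle $\nu>\theta_0$, and let $0\le\epsilon\le 1/(2L_0)$. We prove that the largest perturbed gain, over these filters and over the orientation of the eigenvectors of $T_1$, is $\exp(\frac1\pi\sum_{j\le m}d_j/j)$, up to constants that depend only on the two angles. Here $m$ counts the octaves of the spectrum of $S$ that the filters resolve, and $d_j$ is the gap between the $j$th largest and the $j$th smallest phase of $I+T_1$. It follows that the worst-case gain grows with the Frobenius commutation factor $\delta$ as $\delta^{(4/\pi)\arcsin\|T_1\|}$, as long as $\delta^2\le m$. A linear network incurs the gain once, whereas in suitable coordinates a ReLU network incurs it in every layer.
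\end{abstract}

\section{Introduction}

Stability to deformations is a standard explanation for the performance of convolutional architectures on Euclidean domains~\cite{mallat} and on graphs~\cite{gama}. Parada-Mayorga and Ribeiro~\cite{source,journal} gave it an algebraic form. They deform a shift operator $S$ by $T(S)=\epsilon I+T_1S$, with $T_1$ compact and normal. For a filter with Lipschitz constant $L_0$ and integral Lipschitz constant $L_1$, they bound the resulting change by
\begin{equation}\label{eq:source}
(1+\delta)\Big(L_0\sup_S\|T(S)\|+L_1\|T_1\|\Big)+O\big(\|T(S)\|^2\big),
\end{equation}
where $\delta$ is a commutation factor. In this model $T_1$ acts on one side of $S$ and may have complex eigenvalues. The perturbed shift is therefore not normal in general, and a filter whose frequency response is bounded by one can acquire a large gain. A first order estimate does not tell how large.

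Related questions have a long history in operator theory. When both shifts are self-adjoint, Lipschitz estimates lose a logarithm~\cite{ap}, but the gain stays bounded. Operators of the form $(I+T_1)S$ arise in the Kato square root problem. Their holomorphic calculus is bounded in important differential models~\cite{akm}, while McIntosh's counterexample~\cite{mc72} rules out a general result. For arbitrary sectorial operators, the calculus restricted to a range of scales grows at most linearly in the number of octaves in that range, and no smaller power works for all of them~\cite{schw}. Growth by a power of the dimension is also known for Kreiss matrices and conditional bases~\cite{stw,nik}, and power bounds are known for block LU factors~\cite{feischl,gant}. The eigenvalues of a compact perturbation enter the linear theory of triangular truncation through the harmonic sums of Matsaev, Gohberg and Krein~\cite{gk}. To our knowledge, no two-sided estimate for the calculus of $(I+T_1)S$ in terms of the spectra of $S$ and $T_1$ was available.

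In this work we prove such an estimate. It holds for every self-adjoint contraction $S$ and every admissible list of eigenvalues of $T_1$, when the eigenvectors of $T_1$ are in the worst position. The upper and lower bounds differ by a factor that depends on neither spectrum, nor on the dimension. The main tool is a nonlinear version of the Gohberg--Krein inequality, which bounds the norm of a matrix by its spectral radius and its phases. As a consequence we obtain, for self-adjoint shifts, a version of~\eqref{eq:source} with no remainder, and we find how far its dependence on $L_0$ and $\delta$ can be reduced.

Sections 2 and 3 fix the signal models and the networks. Section 4 describes the deformations and their phases. Section 5 contains the results and Section 6 the conclusions. The longer proofs are in the appendices.

\section{Algebraic Signal Models}

We use the algebraic signal models $(\cA,\cM,\rho)$ of~\cite{source} with one generator. Filters are elements of the polynomial algebra $\cA=\mathbb C[g]$, and signals are elements of a complex Hilbert space $\cM$ of finite or countable dimension. The homomorphism $\rho$ is determined by the shift $S=\rho(g)$, so that a filter $p$ acts as $p(S)$. Throughout the paper
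\[
S=S^*,\qquad \|S\|\le1 .
\]
This covers undirected graphs and graphons after normalization. The spectrum of $S$ need not be discrete.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an operator $X$ we put $\Re X=(X+X^*)/2$, $\Im X=(X-X^*)/(2i)$ and $X^{-*}=(X^*)^{-1}$.

\section{Algebraic Neural Networks}

An AlgNN with $L$ layers and one feature per layer maps $x_0=x$ to $\Phi(x)=x_L$ through
\[
x_\ell=\sigma_\ell\big(p_\ell(S_\ell)x_{\ell-1}\big),\qquad \ell=1,\dots,L .
\]
The maps $\sigma_\ell$ account for the nonlinearity and for any pooling. We take them to be $1$-Lipschitz with $\sigma_\ell(0)=0$. One example is the ReLU associated with an orthonormal basis of $\cM$, which applies $t\mapsto\max(t,0)$ to the real and imaginary parts of each coordinate. The network with the same filters and with perturbed shifts is denoted by $\tilde\Phi$.

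\section{Deformations and Their Phases}

Fix two angles $0<\theta_0<\nu<\pi/2$. The letters $c$ and $C$ denote positive constants that depend only on these angles and may change from line to line. The same dependence is allowed in $O(\cdot)$. The perturbed shift is
\begin{equation}\label{eq:model}
\tilde S=\epsilon I+(I+T_1)S,\qquad T_1\text{ compact and normal},\quad \|T_1\|\le\sin\theta_0 .
\end{equation}

Let $\mu_i$ be the eigenvalues of $T_1$ along an orthonormal eigenbasis. The \emph{phases} of the deformation are the numbers $\vartheta_i=\arg(1+\mu_i)\in[-\theta_0,\theta_0]$. Let $\gamma$ be a median of the phases if $\dim\cM<\infty$, and let $\gamma=0$ otherwise. List the positive numbers among the $\vartheta_i-\gamma$ as $a_1\ge a_2\ge\cdots$, and the positive numbers among the $\gamma-\vartheta_i$ as $b_1\ge b_2\ge\cdots$. Pad both lists with zeros and define
\begin{equation}\label{eq:omega}
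d_j=a_j+b_j,\qquad \omega_k=\frac1\pi\sum_{j=1}^k\frac{d_j}{j}.
\end{equation}
In finite dimension, $d_j$ is the $j$th largest phase minus the $j$th smallest for $j\le\frac12\dim\cM$, and it is zero for larger $j$. Since $0\le d_j<\pi$, we have
\begin{equation}\label{eq:slow}
\frac2\pi\sum_{j=1}^k\frac{d_j}{2j-1}\le\omega_k+2,\qquad
\omega_k\le\omega_l\le\omega_k+1+\log\frac{l+1}{k+1}\quad(l\ge k\ge0).
\end{equation}

The commutation factor of~\cite{source} compares $T_1$ with an operator that has the same eigenvalues and commutes with $S$. In the operator norm the two are never more than $2\|T_1\|$ apart. We therefore use the Frobenius version $\|T_1\|_F\le\delta\|T_1\|$ adopted in~\cite{nc}.

\section{Stability Results}

We fix the shift and the eigenvalues of $T_1$, and leave the position of the eigenvectors free.

\begin{definition}
The worst-case gain of a set of filters $\cP\subset\cA$ is
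\[
\cG(\cP)=\sup\Big\{\big\|p\big(\epsilon I+(I+QT_1Q^*)S\big)\big\|:\ p\in\cP,\ Q\text{ unitary on }\cM\Big\}.
\]
\end{definition}

Our filters will satisfy $\|p(S)\|\le1$. The gain $\|p(\tilde S)\|$ and the deviation $\|p(\tilde S)-p(S)\|$ then differ by at most one.

\subsection{The subset of the algebra}

A polynomial that is integral Lipschitz on all of $\mathbb C$ is constant, so the conditions of~\cite{source} have to be imposed on a region. This region must contain non-real frequencies, because a rank one $T_1$ can move an eigenvalue $s$ to any point of the disc $|z-s|\le|s|\sin\theta_0$. These discs lie inside the double sector
\[
\Sigma=\{z\in\mathbb C:\ |\Im z|\le|z|\sin\nu\}.
\]

\begin{definition}
For $L_0\ge1$ let $\Omega=\{z:|z|\le4,\ \dist(z,\Sigma)\le1/L_0\}$. The set $\cP_{L_0}$ consists of the polynomials $p$ such that
\[
|p(z)|\le1,\qquad |p'(z)|\le L_0,\qquad |zp'(z)|\le1\qquad(z\in\Omega).
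\]
The number $m=m(S,L_0)$ of resolved octaves is the number of integers $0\le j\le\log_2L_0$ for which $(2^{-j-1},2^{-j}]$ meets the spectrum of $|S|$.
\end{definition}

The amplitude and the integral Lipschitz constant are normalized to one, which can be arranged by scaling the filter. Notice that $m\le\dim\cM$ and $m\le1+\log_2L_0$.

\subsection{Sharp bounds for algebraic filters}

We begin with a matrix inequality that explains the form of the answer. Let $G$ be an $r\times r$ matrix with $\Re G>0$. Its \emph{phases} $\phi_1\ge\dots\ge\phi_r$ are the arctangents of the eigenvalues of $(\Re G)^{-1/2}(\Im G)(\Re G)^{-1/2}$; see~\cite{phases}. Diagonalizing this Hermitian matrix gives
\begin{equation}\label{eq:congr}
G=X\diag(e^{i\phi_j})X^*\qquad\text{with $X$ invertible}.
\end{equation}
Hence $G^{-*}G$ has eigenvalues $e^{2i\phi_j}$, and both $G^*$ and $G^{-1}$ have phases $-\phi_j$.

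\begin{theorem}\label{thm:matrix}
If $\Re G>0$ and $G$ has spectral radius $\operatorname{spr}(G)$, then
\[
\|G\|\le\operatorname{spr}(G)\,\exp\Big(\frac2\pi\sum_{j\le r/2}\frac{\phi_j-\phi_{r+1-j}}{2j-1}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:matrix}.\end{proof}

We will apply Theorem~\ref{thm:matrix} to a Gram matrix of the octave components of a signal. That matrix inherits its phases from the deformation. It is also triangular up to a bounded correction, which controls the spectral radius. This gives the upper half of our main result.

\begin{theorem}\label{thm:main}
Let $S$ be a self-adjoint contraction, let $T_1$ be as in~\eqref{eq:model}, and let $L_0\ge1$ and $0\le\epsilon\le1/(2L_0)$. Then, with $m=m(S,L_0)$,
\[
c\,\exp\Big(\frac1\pi\sum_{j=1}^m\frac{d_j}{j}\Big)\ \le\ \cG(\cP_{L_0})\ \le\ C\,\exp\Big(\frac1\pi\sum_{j=1}^m\frac{d_j}{j}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper} for the upper bound and Appendix~\ref{app:lower} for the lower bound.\end{proof}

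Up to constants, the representation matters only through the integer $m$, and the deformation matters only through its phases. The lower bound applies to each given shift. For instance, take $\epsilon=0$ and any $S$ whose spectrum meets infinitely many octaves. The worst-case gain stays bounded as $L_0\to\infty$ if and only if $\sum_jd_j/j<\infty$. This condition fails for compact operators of arbitrarily small norm, such as those with eigenvalues $\pm i\eta/\log(j+2)$, $j\ge1$. Thus no bound in terms of $L_1$, $\|T_1\|$ and an operator norm commutation factor alone is possible.

We now express the result in the parameters of~\eqref{eq:source}.

\begin{theorem}\label{thm:norm}
Let $S$, $L_0$ and $\epsilon$ be as in Theorem~\ref{thm:main}. For $0<\eta\le\sin\theta_0$ and $1\le\delta\le\infty$ put
\[
\alpha=\frac2\pi\arcsin\eta,\qquad n=2+\min\{m,\delta^2\}.
\]
If $T_1$ is compact and normal, $\|T_1\|\le\eta$ and $\|T_1\|_F\le\delta\eta$, then every $p\in\cP_{L_0}$ satisfies
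\begin{equation}\label{eq:dev}
\|p(\tilde S)-p(S)\|\le C\big(L_0\epsilon+n^\alpha-1\big).
\end{equation}
For every $S$ there are such a $T_1$, of finite rank, and a filter $p\in\cP_{L_0}$ with $\|p(\tilde S)-p(S)\|\ge cn^\alpha-1$.
\end{theorem}
\begin{proof}
We have $|\vartheta_i|\le\arcsin|\mu_i|$, and the $j$th largest $|\mu_i|$ is at most $\eta\min\{1,\delta/\sqrt j\}$. Hence $d_j\le\pi\min\{\alpha,\delta/\sqrt j\}$, and so $\omega_m\le\alpha\log n+C$. By Theorem~\ref{thm:main} the deviation is at most $Cn^\alpha$.

By Lemma~\ref{lem:eps} in Appendix~\ref{app:upper}, it suffices to prove~\eqref{eq:dev} for $\epsilon=0$. Put $\eta_1=\min\{\sin\theta_0,1/\log n\}$. If $\eta\ge\eta_1$, then $\alpha\log n\ge c$, and so $n^\alpha\le C(n^\alpha-1)$. If $\eta<\eta_1$, apply the preceding bound with $\eta_1$ in place of $\eta$. It shows that the polynomial $w\mapsto p((I+wT_1)S)-p(S)$ has norm at most $C$ on $|w|\le\eta_1/\eta$. This polynomial vanishes at $0$. By the Schwarz lemma its norm at $w=1$ is at most $C\eta/\eta_1\le C\alpha\log n\le C(n^\alpha-1)$.

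For the lower bound let $\theta=\arcsin\eta$ and $k=\lfloor\min\{m,\delta^2\}/2\rfloor$. Give $T_1$ the eigenvalues $e^{\pm i\theta}\cos\theta-1$, each $k$ times, and let its other eigenvalues be zero. The nonzero eigenvalues have modulus $\eta$, and $d_j=2\theta$ for $j\le k$. Hence $\omega_m\ge\alpha\log(k+1)\ge\alpha\log n-C$. Now apply Theorem~\ref{thm:main} and replace $T_1$ by a suitable $QT_1Q^*$.
\end{proof}

The two bounds agree up to a constant factor once $n^\alpha$ exceeds a constant. When $\eta\log n\le1$, the right side of~\eqref{eq:dev} is of order $L_0\epsilon+\eta\log n$. Beyond that range the higher order terms dominate. For a shift that occupies every octave and $\delta=\infty$, the term $L_0\eta$ in~\eqref{eq:source} is replaced by $(\log L_0)^\alpha$, and no smaller power works. When $\delta^2\le m$, the growth in the commutation factor is $\delta^{(4/\pi)\arcsin\eta}$. This is sublinear for $\eta<1/\sqrt2$ and superlinear for $\eta>1/\sqrt2$.

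\subsection{Bounds for algebraic neural networks}

The effect of depth depends on the maps $\sigma_\ell$.

\begin{theorem}\label{thm:net}
Let $S$, $T_1$, $L_0$ and $\epsilon$ be as in Theorem~\ref{thm:main}. Consider AlgNNs with filters in $\cP_{L_0}$ whose layers all use the shift $S$ and the same perturbed shift $\tilde S=\epsilon I+(I+QT_1Q^*)S$, with $Q$ unitary.
\begin{enumerate}
\item[(i)] Every such network satisfies $\|\tilde\Phi(x)\|\le(Ce^{\omega_m})^L\|x\|$. If $T_1$ is as in Theorem~\ref{thm:norm} and $\Delta$ is the right side of~\eqref{eq:dev}, then also $\|\tilde\Phi(x)-\Phi(x)\|\le((1+\Delta)^L-1)\|x\|$.
\item[(ii)] If every $\sigma_\ell$ is the identity, then $\|\tilde\Phi(x)\|\le CLe^{\omega_m}\|x\|$.
\item[(iii)] There are a unitary $Q$, a filter $p\in\cP_{L_0}$ and an orthonormal basis $(e_k)$ with the following property. For every $L$, the network that uses $p$ and the ReLU of this basis in each layer, without pooling, satisfies
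\[
\|\tilde\Phi(e_1)-\Phi(e_1)\|\ge(ce^{\omega_m})^L-1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first bound in (i) is Theorem~\ref{thm:main} applied in each layer. For the second, $\|x_\ell\|\le\|x\|$ gives $\|\tilde x_\ell-x_\ell\|\le(1+\Delta)\|\tilde x_{\ell-1}-x_{\ell-1}\|+\Delta\|x\|$, and we iterate. For (ii), the product rule gives $p_1\cdots p_L/L\in\cP_{L_0}$.

For (iii), recall that the numerical radius is at least half the norm. By Theorem~\ref{thm:main} there are $p$, $Q$ and a unit vector $e_1$ such that $w=\langle p(\tilde S)e_1,e_1\rangle$ has modulus at least $ce^{\omega_m}$. Multiply $p$ by a unimodular constant so that $w>0$. Write $p(\tilde S)e_1=we_1+y$ with $y\perp e_1$. If $y\ne0$, put $e_2=-y/\|y\|$. Complete these vectors to an orthonormal basis. The ReLU deletes $y$ and is positively homogeneous, so $\tilde\Phi(e_1)=w^Le_1$. On the other hand $\|\Phi(e_1)\|\le1$.
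\end{proof}

Two comments are in order.
\begin{itemize}
\item A linear cascade is a single filter, so it incurs the factor $e^{\omega_m}$ once. A pointwise nonlinearity can return the signal to the amplified direction after every layer. The product form in (i) is therefore sharp up to a constant per layer.
\item The coordinates in (iii) are part of the construction. The statement concerns a representation that is unitarily equivalent to the given one.
\end{itemize}

\section{Conclusions}

For self-adjoint shifts and filters in $\cP_{L_0}$, we found the worst-case gain produced by a compact normal relative deformation, up to constants that depend on two fixed angles. It is the exponential of a harmonic sum of phase gaps, cut off at the number of resolved octaves. This removes the remainder from the first order stability bound and gives the optimal powers of $\log L_0$ and of the Frobenius commutation factor. We did not treat non-self-adjoint shifts, or deformations constrained to respect the edges of a graph.

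\appendix

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

We take a logarithm and apply the linear theory. The following lemma, in which $\log$ is the principal branch, makes this possible.

\begin{lemma}\label{lem:major}
Let $\Re G>0$, and let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $\Im\log G$. For every $k\le r$,
\[
\sum_{j\le k}\lambda_j\le\sum_{j\le k}\phi_j,\qquad \sum_{j\le k}\lambda_{r+1-j}\ge\sum_{j\le k}\phi_{r+1-j}.
\]
\end{lemma}
\begin{proof}
Fix $\tau\in(-\pi/2,\pi/2)$ and let $G_t=G+te^{i\tau}I$ for $t\ge0$. The Hermitian matrix $(\Re G_t)^{-1/2}(\Im G_t)(\Re G_t)^{-1/2}$ is real analytic in $t$. By Rellich's theorem~\cite[Ch.~II, \S6]{kato}, it has real analytic eigenvalues $\tan\phi_j(t)$, with $\phi_j(0)=\phi_j$, and real analytic orthonormal eigenvectors $y_j(t)$. Let $Z_t$ have columns $z_j=(\Re G_t)^{-1/2}y_j$. Then
\[
Z_t^*G_tZ_t=D_t:=\diag\big(1+i\tan\phi_j(t)\big).
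\]
With $W=Z_t^{-1}\dot Z_t$, differentiation gives $\dot D=W^*D+DW+e^{i\tau}Z_t^*Z_t$. Divide the $j$th diagonal entry by $D_{jj}$ and take imaginary parts. The terms with $W$ contribute the real number $2\Re W_{jj}$, so
\[
\dot\phi_j=\|z_j\|^2\,\Im(e^{i\tau}/D_{jj})=\|z_j\|^2\cos\phi_j\,\sin(\tau-\phi_j).
\]
Thus $u=\phi_j(t)-\tau$ solves an equation $\dot u=-a(t)u$ with $a$ continuous and positive. It keeps its sign and is monotone. Since $G_t^{-1}=Z_tD_t^{-1}Z_t^*$, we also have
\[
\frac{d}{dt}\Im\log G_t=\Im(e^{i\tau}G_t^{-1})=\sum_j\dot\phi_j(t)\,\Pi_j(t),\qquad \Pi_j=\frac{z_jz_j^*}{\|z_j\|^2}.
\]
As $t\to\infty$, $\phi_j(t)\to\tau$ and $\Im\log G_t\to\tau I$. For any orthogonal projection $E$ we have $0\le\tr(E\Pi_j)\le1$, and therefore
\[
\tr\big(E(\Im\log G-\tau I)\big)=\sum_j\int_0^\infty-\dot\phi_j(t)\tr\big(E\Pi_j(t)\big)\,dt\le\sum_j\max\{\phi_j-\tau,0\}.
\]
Take $\tau=\phi_k$, and let $E$ project onto eigenvectors for $\lambda_1,\dots,\lambda_k$. This gives the first inequality. The second is the first applied to $G^*$.
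\end{proof}

The next step is the duality argument of Gohberg and Krein~\cite[Ch.~III]{gk}, which we include for completeness. By Schur's theorem we may assume that $G$ is upper triangular. Then so is $Y=\log G$, and $\Re Y_{kk}\le\log\operatorname{spr}(G)$. For $j\ne k$ we have $(\Re Y)_{jk}=i\operatorname{sgn}(k-j)(\Im Y)_{jk}$. Hence, for a unit vector $v$,
\[
\langle(\Re Y)v,v\rangle\le\log\operatorname{spr}(G)+\tr(K\Im Y),\qquad K_{kj}=i\operatorname{sgn}(k-j)\,v_k\bar v_j .
\]
The matrix $K$ is unitarily equivalent to $(i\operatorname{sgn}(k-j)|v_k||v_j|)$. The latter is Hermitian with imaginary entries. Its eigenvalues are thus $\pm t_j$ for $j\le r/2$, with $t_1\ge t_2\ge\dots\ge0$, together with a zero if $r$ is odd.

Apart from zero rows and columns, the same matrix is a compression of the integral operator with kernel $i\operatorname{sgn}(s-t)$ on $L^2[0,1]$. The compression is to the normalized indicators of consecutive intervals of lengths $|v_k|^2$. This operator has the eigenbasis $e^{i\pi(2j-1)s}$, $j\in\mathbb Z$, with eigenvalues $2/(\pi(2j-1))$. By interlacing, $t_j\le2/(\pi(2j-1))$.

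The trace inequality for Hermitian matrices, followed by summation by parts and Lemma~\ref{lem:major}, now gives
\[
\tr(K\Im Y)\le\sum_{j\le r/2}t_j(\lambda_j-\lambda_{r+1-j})\le\sum_{j\le r/2}t_j(\phi_j-\phi_{r+1-j})\le\frac2\pi\sum_{j\le r/2}\frac{\phi_j-\phi_{r+1-j}}{2j-1}.
\]
The theorem follows from $\|e^Y\|\le\exp\lambda_{\max}(\Re Y)$.\qed

\section{The Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

Write $T=QT_1Q^*$, $B=I+T$ and $A=BS$. The identity $\Re\langle y,By\rangle-\frac12\|By\|^2=\frac12(\|y\|^2-\|Ty\|^2)$ and the Neumann series give
\begin{equation}\label{eq:B}
\Re B^{-1}\ge\tfrac12I,\qquad \|B^{-1}\|\le C .
\end{equation}
We use the functions $\xi(z)=1/(1+z^2)$ and $\psi(z)=z/(1+z^2)$. In this appendix a subscript on a function denotes dilation, as in $\psi_j(z)=\psi(2^jz)$. Put $M=\lfloor\log_2L_0\rfloor$.

\subsection{Resolvents and the absolute perturbation}

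Suppose that $z\ne0$, and that $|\Im z|\ge|z|\sin\nu$ or $|z|\ge3$. By the spectral theorem, $\|S(z-S)^{-1}\|\le1/\sin\nu$ and $\|(z-S)^{-1}\|\le C/|z|$. Since $z-A=(I-TS(z-S)^{-1})(z-S)$ and $\|T\|\le\sin\theta_0<\sin\nu$, we get
\begin{equation}\label{eq:res}
\|(z-A)^{-1}\|\le C/|z| .
\end{equation}
By partial fractions, $\|\xi(tA)\|+\|\psi(tA)\|\le C$ for all $t>0$.

Let $\Gamma$ be the boundary of $\Sigma\cap\{|z|\le3\}$. If $h$ is rational, has no poles on $\Sigma$ and vanishes at $0$, then
\begin{equation}\label{eq:cauchy}
\|h(A)\|\le C\int_\Gamma|h(z)|\,\frac{|dz|}{|z|}.
\end{equation}
To see this, add a small disc about $0$ to the region, apply Cauchy's formula and~\eqref{eq:res}, and shrink the disc.

\begin{lemma}\label{lem:eps}
If $p\in\cP_{L_0}$ and $0\le\epsilon\le1/(2L_0)$, then $\|p(A+\epsilon I)-p(A)\|\le CL_0\epsilon$.
\end{lemma}
\begin{proof}
Let $h(z)=p(z+\epsilon)-p(z)$. Then $|h|\le L_0\epsilon$ on $\Gamma$ and on the disc $|z|\le1/(2L_0)$. On that disc the Schwarz lemma gives $|h(z)-h(0)|\le4L_0^2\epsilon|z|$. For $z\in\Gamma$ with $|z|\ge1/L_0$, the integral Lipschitz condition gives $|h(z)|\le2\epsilon/|z|$. Consequently
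\[
|h(z)-h(0)\xi(L_0z)|\le CL_0\epsilon\,\min\{L_0|z|,(L_0|z|)^{-1}\}\qquad(z\in\Gamma).
\]
Now use~\eqref{eq:cauchy} and $\|\xi(L_0A)\|\le C$.
\end{proof}

The constant filter shows that $\cG(\cP_{L_0})\ge1$. Together with Lemma~\ref{lem:eps}, this reduces both bounds in Theorem~\ref{thm:main} to the case $\epsilon=0$, which we assume from now on.

\subsection{Reduction to a filter bank}

Define $R:\cM^{M+1}\to\cM$ by $R(x_0,\dots,x_M)=\sum_{j=0}^M\psi_j(A)x_j$. We will prove that
\begin{equation}\label{eq:row}
\|R\|^2\le Ce^{\omega_m}.
\end{equation}
We first show that this suffices, following McIntosh's method of quadratic estimates~\cite{mc86}. The operator $T^*$ has the same gaps $d_j$ as $T$, and $\psi_j(A)^*=B^{-*}\psi_j(B^*S)B^*$. Hence~\eqref{eq:row} for $T^*$ shows that the map $R'x=(\psi_j(A)x)_{j=0}^M$ satisfies $\|R'\|^2\le Ce^{\omega_m}$.

Let $\chi(z)=(1+3z^2)/(1+z^2)^3$. Then $1-\chi=O(z^4)$ at $0$ and $\chi=O(z^{-4})$ at infinity. The rational function $\kappa(z)=(\chi(z)-\chi(2z))/\psi(z)^2$ therefore satisfies $|\kappa(z)|\le C\min\{|z|^2,|z|^{-2}\}$ on $\Sigma$. For $p\in\cP_{L_0}$ put $h=p-p(0)$. Telescoping gives
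\[
h=h\,(1-\chi)+h\,\chi_{M+1}+\sum_{j=0}^M\psi_j\,(h\kappa_j)\,\psi_j .
\]
On $\Gamma$ we have $|h(z)|\le\min\{2,2^{M+1}|z|\}$. By~\eqref{eq:cauchy}, each of $h(1-\chi)$, $h\chi_{M+1}$ and $h\kappa_j$ has norm at most $C$ when evaluated at $A$. It follows that $\|p(A)\|\le C+C\|R\|\|R'\|\le Ce^{\omega_m}$.

\subsection{Proof of~\eqref{eq:row}}

\emph{Step 1: grouping the octaves.} We have
\[
\psi_j(A)\big(I+T(I-\xi_j(S))\big)=\big(I+\xi_j(A)T\big)\psi_j(S).
\]
Indeed, after multiplication by $I+4^jA^2$ on the left and by $I+4^jS^2$ on the right, both sides become $2^jA+8^jA^2S$. Since $\|T(I-\xi_j(S))\|\le\sin\theta_0$, it follows that $\|\psi_j(A)\|\le C\|\psi_j(S)\|$.

The spectral theorem gives $\|\psi_j(S)\|\le C2^{j-M}+C\sum_l2^{-|l-j|}$, where $l$ runs over the $m$ resolved octaves. Hence $\sum_{j=0}^M\|\psi_j(A)\|\le C(m+1)$, and each term is at most $C$. Split $\{0,\dots,M\}$ into consecutive groups, closing a group as soon as its terms add up to at least one. There are at most $C(m+1)$ groups, and the restriction of $R$ to the coordinates of any one group has norm at most $C$.

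\emph{Step 2: the Gram operator is almost triangular.} The operator $H=R^*B^{-1}R$ has blocks $H_{jk}=\psi_j(A)^*B^{-1}\psi_k(A)$. Since $S$ is self-adjoint, $B^{-1}A=S=A^*B^{-*}$. Moreover $\psi_k(A)=2^kA\xi_k(A)$ and $A\psi_j(A)=2^{-j}(I-\xi_j(A))$. Therefore
\[
H_{jk}=2^{k-j}\,(I-\xi_j(A))^*B^{-*}\xi_k(A),\qquad\|H_{jk}\|\le C2^{k-j}.
\]
Let $E$ be the part of $H$ formed by the blocks with $j>k$. Summing over the diagonals gives $\|E\|\le C$. With the median $\gamma$ of Section 4, put
\[
\Pi=(1+2\|E\|)I-e^{i\gamma}E-e^{-i\gamma}E^*,\qquad \hat H=H+e^{-i\gamma}\Pi .
\]
Then $I\le\Pi\le CI$, and $\hat H$ is block upper triangular. By~\eqref{eq:B}, $\Re\hat H\ge\frac12R^*R+(\cos\theta_0)I$.

\emph{Step 3: compression to a matrix.} Let $x\in\cM^{M+1}$ be a unit vector. Take its nonzero restrictions to the groups of Step 1, in order, and normalize them. They are the columns of an isometry $Z:\mathbb C^r\to\cM^{M+1}$, with $r\le C(m+1)$, whose range contains $x$. The matrix $G=Z^*\hat HZ$ is upper triangular and satisfies
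\[
\Re G>0,\qquad\|Rx\|^2\le2\|G\| .
\]
By Step 1 its diagonal entries are bounded by $C$, so $\operatorname{spr}(G)\le C$.

\emph{Step 4: the phases of $G$.} Let $|\tau|<\pi/2$. By~\eqref{eq:congr} and the law of inertia, the number of phases of $G$ above $\tau$ equals the number of positive eigenvalues of $\Im(e^{-i\tau}G)$. Take $\tau=b_j-\gamma\in[-\theta_0,\theta_0]$. Since $\Im e^{-i(\tau+\gamma)}\le0$,
\[
\Im(e^{-i\tau}G)\le(RZ)^*\,\Im(e^{-i\tau}B^{-1})\,(RZ).
\]
The positive eigenvalues of $\Im(e^{-i\tau}B^{-1})$ correspond to the indices $i$ with $\gamma-\vartheta_i>b_j$, and there are fewer than $j$ of these. Hence $\phi_j\le b_j-\gamma$. The same argument with negative eigenvalues gives $\phi_{r+1-j}\ge-a_j-\gamma$. Thus $\phi_j-\phi_{r+1-j}\le d_j$.

Theorem~\ref{thm:matrix} and~\eqref{eq:slow} now give $\|G\|\le Ce^{\omega_r}\le Ce^{\omega_m}$, which proves~\eqref{eq:row}.\qed

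\section{The Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

We first orient $I+T_1$ so that its triangular factors are badly conditioned. We then show that a filter detects these factors on any sufficiently lacunary part of the spectrum of $S$. The use of lacunary spectra to expose triangular truncation goes back to McIntosh~\cite{mc72}.

\subsection{A triangular matrix with prescribed phases}

The relation between the roots of $W$ and the spectrum of $G^{-*}G$ in the next lemma is known in the theory of Stokes matrices; see~\cite{bh}. The way we later displace the roots is modeled on the classical example for the sharpness of Kadec's $1/4$ theorem~\cite{young}.

\begin{lemma}\label{lem:toep}
Let $\varphi_j\in[-\theta_0,\theta_0]$, with $j$ taken modulo $N$. There is an upper triangular $N\times N$ matrix $G$ with unimodular diagonal and $\Re G>0$ whose phases are the $\varphi_j$. Moreover, there are vectors $v_a$, $a=0,\dots,N-1$, with unimodular entries such that
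\begin{equation}\label{eq:cot}
\log|\langle Gv_a,v_a\rangle|=\log N+\frac1N\sum_{l=1}^{N-1}\varphi_{a+l}\cot\frac{\pi l}{N}+O(1).
\end{equation}
\end{lemma}
\begin{proof}
The points $\zeta_j=\exp(2i(\pi j+\varphi_j)/N)$ are distinct. Let $W(z)=\prod_j(1-z/\zeta_j)=\sum_{l=0}^Nw_lz^l$, and let $\varphi_*$ be the mean of the $\varphi_j$. Then $w_0=1$ and $w_N=-e^{-2i\varphi_*}$. Since the roots are unimodular, $w_{N-l}=w_N\bar w_l$.

For $0\le k\le l<N$ set $G_{kl}=e^{i\varphi_*}w_{l-k}$, and let the other entries be zero. Put $v_j=(\zeta_j^k)_{k=0}^{N-1}$. Splitting the sum $\zeta_j^kW(\zeta_j)=0$ gives
\[
\sum_{l=0}^{N-1-k}w_l\zeta_j^{k+l}+w_N\zeta_j^N\sum_{l=0}^{k}\bar w_l\zeta_j^{k-l}=0\qquad(0\le k<N).
\]
This says that $Gv_j=e^{2i\varphi_j}G^*v_j$. The $v_j$ form a basis, so $G^{-*}G$ has eigenvalues $e^{2i\varphi_j}\ne-1$, and $G+G^*$ is invertible. The same holds when every $\varphi_j$ is replaced by $t\varphi_j$ with $0\le t\le1$, and $G=I$ at $t=0$. By continuity $\Re G>0$. The phases of $G$ are then the $\varphi_j$.

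Next, $\langle Gv_a,v_a\rangle=e^{i\varphi_*}\sum_l(N-l)w_l\zeta_a^l=-e^{i\varphi_*}\zeta_aW'(\zeta_a)$. Hence
\[
|\langle Gv_a,v_a\rangle|=\prod_{l=1}^{N-1}2\sin\frac{\pi l+\varphi_{a+l}-\varphi_a}{N}.
\]
For $|u|\le2\theta_0<\pi$, Taylor's formula gives
\[
\log\sin\frac{\pi l+u}{N}=\log\sin\frac{\pi l}N+\frac uN\cot\frac{\pi l}N+O\big(\min\{l,N-l\}^{-2}\big).
\]
Sum over $l$, and use $\prod_l2\sin(\pi l/N)=N$ and $\sum_l\cot(\pi l/N)=0$.
\end{proof}

\subsection{The orientation of the deformation}

\begin{lemma}\label{lem:orient}
Let $N=4k+2\le\dim\cM$ with $k\ge1$. There is a normal $N\times N$ matrix $B$ whose eigenvalues are $1+\mu_i$ for $N$ distinct indices $i$, with the following properties. It factors as $B=VU$, with $V$ lower triangular and $U$ upper triangular, and
\begin{enumerate}
\item[(a)] $\|V\|\|V^{-1}\|\le Ce^{\omega_N}$;
\item[(b)] $\|VJV^{-1}\|\ge ce^{\omega_N}$ for some diagonal unitary $J$;
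\item[(c)] all entries of $V$ and $U$ have modulus at most $C$, and the pivots $\beta_l=V_{ll}U_{ll}$ satisfy $c\le|\beta_l|\le2$ and $|\arg\beta_l|\le\theta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a choice of $N$ indices, let $d_j'\ge0$ be the $j$th largest minus the $j$th smallest of the chosen phases, for $j\le N/2$. We always have $d'_j\le d_j$, and we can choose the indices so that $d_j'\ge d_j-1/N$. In finite dimension, take the $N/2$ largest and the $N/2$ smallest phases. In infinite dimension, take the indices that give the nonzero $a_j$ and $b_j$ with $j\le N/2$, and add indices with $|\vartheta_i|\le1/(2N)$ as needed.

Place the chosen phases around $\mathbb Z/N\mathbb Z$ as follows. The $2k$ largest, in decreasing order, go to the positions $1,\,2k,\,2,\,2k-1,\dots,k,\,k+1$. The $2k$ smallest, in increasing order, go to the negatives of these positions. The remaining two go to $0$ and $N/2$. Let $G$ and $v_a$ be given by Lemma~\ref{lem:toep} for this arrangement. From~\eqref{eq:cot} and $\cot t+\tan t=2/\sin2t$ we obtain
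\begin{align}
\log\frac{|\langle Gv_0,v_0\rangle|}{|\langle Gv_{N/2},v_{N/2}\rangle|}
&=\frac2N\sum_{l=1}^{2k}\frac{\varphi_l-\varphi_{-l}}{\sin(2\pi l/N)}+O(1)\notag\\
&\ge\frac1\pi\sum_{l=1}^k\frac{d'_{2l-1}+d'_{2l}}{l}-C\ \ge\ 2\omega_N-C.\label{eq:ratio}
\end{align}
The first inequality uses $\sin(2\pi l/N)\le\frac{2\pi}N\min\{l,N/2-l\}$. The second uses $1/l\ge2/(j+1)$ for $j\in\{2l-1,2l\}$, together with~\eqref{eq:slow}.

Let $D$ be the diagonal matrix of the chosen numbers $1+\mu_i$. Absorbing their moduli into the factor in~\eqref{eq:congr}, we can write $G=XDX^*$. Choose a unitary $Q_N$ such that $V=Q_NX^{-1}$ is lower triangular, and put
\[
B=Q_NDQ_N^*=VGV^*,\qquad U=GV^* .
\]
Since $\|D-I\|\le\sin\theta_0$, the quantities $|\langle Gv,v\rangle|$ and $\|X^*v\|^2$ agree up to constant factors. So do $|\langle G^{-1}v,v\rangle|$ and $\|X^{-1}v\|^2$.

(a) It follows that $\|V^{-1}\|^2\le C\|G\|$ and $\|V\|^2\le C\|G^{-1}\|$. Both $G$ and $G^{-1}$ have spectral radius one and phase gaps $d_j'\le d_j$. Apply Theorem~\ref{thm:matrix} and~\eqref{eq:slow}.

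(b) Choose the diagonal unitary $J$ with $J^*v_{N/2}=v_0$. By~\eqref{eq:ratio},
\[
\|VJV^{-1}\|=\|X^*J^*X^{-*}\|\ge\frac{\|X^*v_0\|}{\|X^*v_{N/2}\|}\ge ce^{\omega_N}.
\]

(c) Let $V^{(l)}$ and $U^{(l)}$ be the principal submatrices on the indices $\ge l$. The inverse of $B^{(l)}=V^{(l)}U^{(l)}$ is the corresponding submatrix of $B^{-1}=U^{-1}V^{-1}$. By~\eqref{eq:B}, this inverse has real part at least $\frac12I$ and norm at most $C$. Hence $\|B^{(l)}\|\le2$ and $\Re B^{(l)}\ge cI$. The first entry of $B^{(l)}$ is $\beta_l$, so $c\le|\beta_l|\le2$.

Since $U_{ll}=e^{i\varphi_*}\overline{V_{ll}}$, we have $\arg\beta_l=\varphi_*$ and $|U_{ll}|=|V_{ll}|\ge c$. Finally, the first column and the first row of $B^{(l)}$ have entries $V_{jl}U_{ll}$ and $V_{ll}U_{lj}$. This bounds the entries of $V$ and $U$.
\end{proof}

\subsection{The filter}

Let $q\in(0,1/4]$ be a small number to be fixed below. Until then the constants do not depend on $q$. Suppose that the spectrum of $S$ contains points $s_1,\dots,s_N$, where $N=4k+2\ge6$, with
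\begin{equation}\label{eq:lac}
|s_{l+1}|\le q|s_l|,\qquad |s_N|\ge\frac{2}{L_0\cos\nu}.
\end{equation}
Take $B,V,U,J$ and $\beta_l$ from Lemma~\ref{lem:orient}, with rows and columns numbered from $1$ to $N$. Put $S_N=\diag(s_l)$ and $\Lambda=\diag(\beta_ls_l)$, and define
\[
f(z)=\sum_{l=1}^N\frac{J_{ll}}{\psi(\beta_l)}\,\psi(z/s_l).
\]
By Lemma~\ref{lem:orient}(c), the coefficients of this sum are bounded by $C$.

\emph{Step 1: the response of $f$.} The poles $\pm i$ of $\psi$ are at distance $\cos\nu$ from $\Sigma$. If $\dist(w,\Sigma)\le\frac12\cos\nu$, we therefore have
\[
|\psi(w)|+|w\psi'(w)|\le C\min\{|w|,|w|^{-1}\},\qquad|\psi'(w)|\le C.
\]
By~\eqref{eq:lac} this applies to $w=z/s_l$ whenever $\dist(z,\Sigma)\le1/L_0$. Summing geometric series gives, for these $z$,
\begin{equation}\label{eq:f}
|f(z)|+|zf'(z)|\le C,\qquad|f'(z)|\le CL_0 .
\end{equation}
At $z=\beta_ls_l$ the $l$th term of $f$ equals $J_{ll}$, and the others add up to $O(q)$. Thus $\|f(\Lambda)-J\|\le Cq$.

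\emph{Step 2: $V$ almost diagonalizes $BS_N$.} The matrix $V^{-1}BS_NV=US_NV$ has entries $\sum_{l\ge\max(i,j)}U_{il}s_lV_{lj}$. By Lemma~\ref{lem:orient}(c) and~\eqref{eq:lac}, it equals $\Lambda+E$, where
\[
|E_{ij}|\le|s_is_j|^{1/2}F_{ij},\qquad F_{ij}=Cq^{\max\{1,|i-j|\}/2}.
\]
Summing over the diagonals gives $\|F\|\le C\sqrt q$.

For $z\in\partial\Sigma$ we have $|z-\beta_ls_l|\ge c_1(|z|+|s_l|)$ for a constant $c_1>0$, because $|\arg\beta_l|\le\theta_0<\nu$ and $|\beta_l|\ge c$. For small $q$, the nonnegative matrix $\hat F=\sum_{t\ge1}(F/c_1)^t$ has norm at most $C\sqrt q$. Estimating the Neumann series entry by entry gives
\[
\Big|\big[(z-\Lambda-E)^{-1}-(z-\Lambda)^{-1}\big]_{ij}\Big|\le C\,\frac{|s_i|^{1/2}}{|z|+|s_i|}\,\hat F_{ij}\,\frac{|s_j|^{1/2}}{|z|+|s_j|}.
\]
The eigenvalues of $\Lambda$ lie in the interior of $\Sigma$. So do those of $\Lambda+E$, by~\eqref{eq:res} applied to the invertible matrix $BS_N$. The function $f$ is rational, has no poles on $\Sigma$ and vanishes at infinity. Cauchy's formula over $\partial\Sigma$ therefore applies to both matrices.

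Since $\int_0^\infty|s|(t+|s|)^{-2}dt=1$, the Cauchy--Schwarz inequality and~\eqref{eq:f} give $|[f(\Lambda+E)-f(\Lambda)]_{ij}|\le C\hat F_{ij}$. Together with Step 1, this yields $\|f(\Lambda+E)-J\|\le C\sqrt q$. By Lemma~\ref{lem:orient}(a) and (b),
\[
\|f(BS_N)\|\ge\|VJV^{-1}\|-C\sqrt q\,\|V\|\|V^{-1}\|\ge(c-C\sqrt q)\,e^{\omega_N}.
\]
We now fix $q$, depending only on $\theta_0$ and $\nu$, so that $c-C\sqrt q\ge c/2$.

\emph{Step 3: passing to a polynomial.} The compact set $\Omega$ is star-shaped about $0$, so its complement is connected. By Runge's theorem, $f'$ is a uniform limit of polynomials on $\Omega$. Integrating from $0$ gives polynomials that converge to $f$ uniformly on $\Omega$, together with their derivatives. The eigenvalues of $BS_N$ are interior points of $\Omega$, so the values of these polynomials at $BS_N$ converge to $f(BS_N)$. In view of~\eqref{eq:f}, dividing a good enough approximant by a constant gives
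\begin{equation}\label{eq:p}
p\in\cP_{L_0},\qquad\|p(BS_N)\|\ge ce^{\omega_N}.
\end{equation}

\emph{Step 4: embedding in the given model.} Suppose first that the $s_l$ are eigenvalues of $S$. Identify $\mathbb C^N$ with the span of corresponding orthonormal eigenvectors. Let $Q$ be a unitary on $\cM$ that maps the $N$ chosen eigenvectors of $T_1$ to the matching eigenvectors of $B$. Then $\mathbb C^N$ reduces both $S$ and $QT_1Q^*$, and $(I+QT_1Q^*)S$ acts on it as $BS_N$. By~\eqref{eq:p}, $\cG(\cP_{L_0})\ge ce^{\omega_N}$.

In general, for small $t>0$, let $S'$ equal $s_lI$ on the spectral subspace of $S$ for $(s_l-t,s_l+t)$, and let it equal $S$ elsewhere. Then the $s_l$ are eigenvalues of $S'$, and $\|S-S'\|\le t$. The polynomial in~\eqref{eq:p} does not depend on $t$. Replacing $S'$ by $S$ therefore changes $p((I+QT_1Q^*)S')$ by an amount that tends to zero with $t$, uniformly in $Q$. The same lower bound follows.

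\emph{Step 5: the choice of $N$.} At most $C$ of the $m$ resolved octaves contain numbers below $2/(L_0\cos\nu)$. Discard them. From the remaining ones, taken in order, keep one in every $\lceil\log_2(1/q)\rceil+1$. For each octave kept, choose a point of the spectrum of $S$ whose modulus lies in it. If $m$ exceeds a suitable constant, dropping at most three points leaves a sequence that satisfies~\eqref{eq:lac}, with $N=4k+2\ge6$ and $cm\le N\le m$. By~\eqref{eq:slow}, $\omega_N\ge\omega_m-C$, and the lower bound is proved. For smaller $m$ we have $e^{\omega_m}\le C$, and the constant filter suffices.\qed

\end{document}
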